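# Tight Distortion Bounds for Explainable Randomized Voting Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A lottery over alternatives is easy to explain if it is proportional to positional scores, or uniform over a shortlist. Ebadian, Filos-Ratsikas, Latifian, and Shah (NeurIPS 2023) studied the unit-sum distortion of both kinds of rules. Their main theorem gives the asymptotic distortion and minimum welfare of five standard types of scoring vectors. They left open the case of a general scoring vector, as well as the distortion of the best shortlisting rule.

We settle both questions up to constant factors. We characterize the distortion and the minimum welfare of *every* randomized positional scoring rule within absolute constants. The characterization can be evaluated to this accuracy in polynomial time, and it has a closed form on two broad classes that contain all five standard types. We also show that, with $m$ alternatives, the optimal distortion of choosing a random member of a $k$-committee is $\Theta(k+m^2/k^2)$. For the best $k$, this improves the known $O(m^{4/5})$ bound to a tight $\Theta(m^{2/3})$.

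## 1 Introduction

People affected by an automated decision often want to know how it was made. Voting rules are attractive here because the whole procedure can be described in a few sentences. Randomization puts this advantage under strain. It improves efficiency considerably, but the most efficient randomized rules are defined through equilibria of games or linear programs [3, 9].

Ebadian et al. [7] proposed two families in which the random step remains simple. A *randomized positional scoring rule* awards points by rank and draws the winner in proportion to the point totals. A *random committee member rule* forms a shortlist deterministically and draws the winner from it uniformly. Efficiency is measured by *distortion* [14], the largest possible ratio between the optimal social welfare and the expected social welfare of the winner.

The main theorem of [7] (their Theorem 2) determines the distortion and minimum welfare of randomized plurality, Borda, harmonic, veto, and $k$-approval. However, a designer may want to truncate the ballots, change the rate at which scores decay, or combine two familiar rules. Such changes can have unexpected effects. For example, randomized plurality has distortion $\Theta(m^{3/2})$ and randomized Borda has distortion $\Theta(m^{5/4})$, yet we show that tossing a fair coin between them gives $\Theta(m^{10/9})$. This leads to our main question, which is left open in [7, Section 6].

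> *How does distortion depend on the scoring vector, and how low can it be made with a shortlist of a given size?*

Table 1: Some consequences of Theorem 1. All entries are tight up to constant factors, which may depend on $\beta$ but not on $m$ or $t$. Welfare is per agent.

| Scores | min-sw | dist |
|---|---|---|
| $j^{-\beta}$, $0\le\beta<1$ | $1/m$ | $m^{1-\beta/2}$ |
| $j^{-\beta}$, $1<\beta<2$ | $m^{-\beta}$ | $m^{(3\beta-1)/4}$ |
| $j^{-2}$ | $(\log m)^2/m^2$ | $m^{5/4}/(\log m)^{3/2}$ |
| $j^{-\beta}$, $\beta>2$ | $1/m^2$ | $m^{3/2-1/(2\beta)}$ |
| Harmonic, truncated after rank $t$ | $t/(m^2H_t)$ | $H_t\max\{m/\sqrt t,\ (m/t)^{3/2}\}$ |
| Even mixture of plurality and Borda | $m^{-4/3}$ | $m^{10/9}$ |

### 1.1 Our Results

**Randomized positional scoring rules.** We associate two numbers with a scoring vector. The first, $\gamma$, is the value of a convex quadratic program with $O(m)$ variables. The second, $\delta$, is obtained from $\gamma$ by an explicit minimization. Theorem 1 shows that the minimum welfare is $\Theta(\gamma)$ and the distortion is $\Theta(1/\delta)$. The constants are absolute, and there is no assumption on the scoring vector.

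Corollary 2 gives closed forms. For instance, suppose the scores sum to one and a constant fraction of them are zero. With $R_k=\sum_{j\le k}\sqrt{s_j}$, the distortion is of order
$$
\left(\min_{k\in[m]}\frac{R_k^2}{km}\;\cdot\;\min_{k\in[m]}k\Big(s_k+\frac{R_k^2}{m}\Big)\right)^{-1/2}. \tag{1}
$$
This covers the approval mixtures of [7, Theorem 15], whose analysis there loses logarithmic factors and a factor depending on the number of components.

**Random committee member rules.** The best distortion with committees of size $k$ was known to be $\Omega(k+m^2/k^2)$ and $O(k+m^2/k^{3/2})$ [7, Theorems 3 and 4]. Theorem 3 gives a polynomial-time rule that matches the lower bound for every $k$. It also shows that the optimum becomes $\Theta(m/\sqrt k+m^2/k^2)$ if the committee members may receive unequal probabilities.

### 1.2 Additional Related Work

**On randomized positional scoring rules.** These rules are the point-voting schemes of Barberà [1]. The best of them has distortion $\Theta(\sqrt{m\log m})$ [2, 3], whereas the best unrestricted rule has distortion $\Theta(\sqrt m)$ [3, 9]. Apart from [7], the closest work is that of Ebadian et al. [8]. They compute the exact distortion of a given rule through a non-convex quadratic program. Their algorithm does not run in polynomial time, and they apply it for $m\le5$. We give up a constant factor and obtain polynomial running time and formulas valid for all $m$.

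**Small lotteries and stable committees.** Cai et al. [4] and Jia and Peng [11] study uniform lotteries over short lists in the metric model, where lists of constant size already achieve distortion below 3. Like the rules in [7, 9], our committee rule uses the approximately stable committees of Jiang et al. [12]. Our improvement comes from a stronger welfare guarantee for the rest of the committee, which we derive from the cycle lemma of Dvoretzky and Motzkin [6].

## 2 The Setting

**Basic notation.** We write $[t]=\{1,\dots,t\}$ and $H_t=\sum_{j\le t}1/j$. The set of distributions over $S$ is $\Delta(S)$, and $x\asymp y$ means $x=\Theta(y)$.

**Utilitarian voting.** An election has a set $A=[m]$ of $m\ge2$ alternatives and a set of $n$ agents, each of weight $\nu_i=1/n$. Agent $i$ reports a ranking $\sigma_i$, whose $j$-th entry is $\sigma_i(j)$. She has nonnegative utilities $u_i(a)$ that sum to one and are nonincreasing along her ranking. We measure social welfare per agent, so $\mathsf{sw}(a)=\sum_i\nu_iu_i(a)$. For $X\subseteq A$ and $p\in\Delta(A)$, let $\mathsf{sw}(X)=\sum_{a\in X}\mathsf{sw}(a)$ and $\mathsf{sw}(p)=\sum_ap(a)\,\mathsf{sw}(a)$.

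**Distortion and minimum welfare.** A voting rule $f$ maps the rankings $\vec\sigma$ to a distribution $f(\vec\sigma)\in\Delta(A)$. Define
$$
\mathsf{dist}(f)=\sup\frac{\max_a\mathsf{sw}(a)}{\mathsf{sw}(f(\vec\sigma))},\qquad \textsf{min-sw}(f)=\inf\ \mathsf{sw}(f(\vec\sigma)),
$$
where both range over all elections with $m$ alternatives and any number of agents.

**Dichotomous utilities.** An agent is *$\ell$-dichotomous* if she has utility $1/\ell$ for each of her top $\ell$ alternatives. Every utility function consistent with a ranking is a convex combination of the $m$ dichotomous ones for that ranking, a fact also used in [7, 8].

## 3 Distortion of Randomized Positional Scoring Rules

**Positional scoring rules.** Fix scores $s_1\ge\dots\ge s_m\ge0$, normalized so that $\sum_js_j=1$. The rule $f_{\vec s}$ selects $a$ with probability $p(a)=\sum_i\nu_is_{\mathsf{rank}_i(a)}$, where $\mathsf{rank}_i=\sigma_i^{-1}$. Its welfare $W=\mathsf{sw}(p)$ is always positive.

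In this section we allow arbitrary positive weights $\nu_i$ summing to one. This changes neither $\mathsf{dist}$ nor $\textsf{min-sw}$, since rational weights can be simulated by copies of agents and all quantities are continuous in the weights. We also assume that each agent $i$ is $\ell_i$-dichotomous for some $\ell_i$. Indeed, splitting an agent into dichotomous agents with the same ranking preserves $p$ and $\mathsf{sw}$.

**Two parameters of a scoring vector.** Let $b_h=s_{m-h+1}$ be the $h$-th smallest score. Let $\mathcal H=\{1,2,4,\dots\}\cap[m]$, and call its elements *scales*.

**Definition 1.** *Consider $\lambda\in\Delta(\mathcal H)$ and variables $x_{k,j,h}\ge0$, indexed by $k,h\in\mathcal H$ with $k\le h$ and by $j\in[k]$, such that $\sum_hx_{k,j,h}=\lambda_k$ for all $k$ and $j$. Define*
$$
\gamma=\min_{\lambda,x}\ \sum_{h\in\mathcal H}\Big(b_hU_h+\frac{Z_h^2}{h}\Big),\qquad\text{where}\quad U_h=\sum_{k,j}\frac{x_{k,j,h}}{k},\quad Z_h=\sum_{k,j}x_{k,j,h}\sqrt{\frac{s_j}{k}}.
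$$

Informally, a $\lambda_k$ fraction of the agents are $k$-dichotomous, and $x_{k,j,h}$ is the weight of those whose $j$-th choice is among about $h$ rarely selected alternatives. The linear term accounts for the points that these alternatives collect even at the bottom of the rankings. The quadratic term accounts for the points they collect from agents who value them.

**Definition 2.** *For $k\in[m]$ and $\alpha\in(0,1]$, let*
$$
T_k(\alpha)=\min_{\substack{h_1,\dots,h_k\in\mathcal H\\h_1\ge\dots\ge h_k}}\Bigg\{\sum_{j=1}^kb_{h_j}+\alpha\sum_{h\in\mathcal H}\frac1h\Big(\sum_{j:h_j=h}\sqrt{s_j}\Big)^2\Bigg\},
$$
*and define*
$$
\delta=\min_{k\in[m],\ \alpha\in(0,1]}\Big\{\frac{k\gamma}{\alpha}+\alpha s_k+T_k(\alpha)\Big\}.
$$

We have $\gamma>0$ because $s_1>0$, so the last minimum is attained. Here one should picture an $\alpha$ fraction of the agents who are $k$-dichotomous and rank the optimal alternative $k$-th. The three terms correspond to the three strategies of [7, Section 3.1]: absolute welfare, the probability of the optimal alternative, and the welfare of the alternatives ranked above it. Our theorem shows that, in this form, the three strategies lose only a constant factor on any scoring vector.

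### 3.1 High-Level Analysis and Key Lemmas

**Geometric means of scores and utilities.** In Lemmas 1 and 2, fix an election and number the alternatives so that $\mathsf{sw}(1)\ge\dots\ge\mathsf{sw}(m)$. Let
$$
z(a)=\sum_i\nu_i\sqrt{s_{\mathsf{rank}_i(a)}\,u_i(a)},\qquad Y_h=\sum_{a<2h}z(a).
$$
Working with $z$ extends the sum-of-squares argument of [7, Lemma 9] to all score and utility levels at once. We therefore never pay a logarithmic factor to isolate a single level.

**Lemma 1.** *We have $\sum_ab_a\,\mathsf{sw}(a)\le W$ and $\sum_{h\in\mathcal H}Y_h^2/h\le12W$.*

*Proof.* For each agent $i$, the rearrangement inequality gives $\sum_as_{\mathsf{rank}_i(a)}\mathsf{sw}(a)\ge\sum_ab_a\mathsf{sw}(a)$. Averaging over $i$ proves the first claim.

By Cauchy–Schwarz, $z(a)^2\le p(a)\,\mathsf{sw}(a)$. Put $d_h=h^{-1/2}\sum_{h\le a<2h}z(a)$. Applying Cauchy–Schwarz again gives $\sum_hd_h^2\le\sum_az(a)^2\le W$. Now
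$$
\frac{Y_h}{\sqrt h}=\sum_{r=0}^{\log_2h}2^{-r/2}\,d_{h/2^r}.
$$
The triangle inequality in $\ell^2$ yields $\sum_hY_h^2/h\le(1-2^{-1/2})^{-2}W\le12W$. ∎

**From elections to scales.** A *bloc* is a nonempty set $G$ of agents together with a positive integer $k_G\le\min_{i\in G}\ell_i$. Its *effective weight* is $\alpha_G=\sum_{i\in G}\nu_ik_G/\ell_i\in(0,1]$.

**Lemma 2.** *For any family of disjoint blocs, there are scales $h_{G,1}\ge\dots\ge h_{G,k_G}$ for each bloc $G$ such that*
$$
\sum_G\frac{\alpha_G}{k_G}\sum_{j\le k_G}b_{h_{G,j}}\le2W,\qquad
\sum_{h\in\mathcal H}\frac1h\Bigg(\sum_G\frac{\alpha_G}{\sqrt{k_G}}\sum_{j:h_{G,j}\le h}\sqrt{s_j}\Bigg)^2\le48W.
$$

*Proof.* The scale of an alternative $a$ is the $h\in\mathcal H$ with $h\le a<2h$. Draw $i\in G$ with probability $\nu_ik_G/(\ell_i\alpha_G)$, and let $h_{G,j}$ be a median of the scale of $\sigma_i(j)$. Each of the events $\sigma_i(j)\ge h_{G,j}$ and $\sigma_i(j)<2h_{G,j}$ then has probability at least $1/2$.

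The $j$-th choices of the agents in $G$ contribute
$$
\sum_{i\in G}\frac{\nu_i}{\ell_i}\,b_{\sigma_i(j)}\ge\frac{\alpha_G}{2k_G}\,b_{h_{G,j}}
$$
to $\sum_ab_a\mathsf{sw}(a)$. For every $h\ge h_{G,j}$, they contribute to $Y_h$ the amount
$$
\sum_{i\in G:\,\sigma_i(j)<2h}\nu_i\sqrt{\frac{s_j}{\ell_i}}\ \ge\sum_{i\in G:\,\sigma_i(j)<2h}\frac{\nu_ik_G}{\ell_i}\sqrt{\frac{s_j}{k_G}}\ \ge\ \frac{\alpha_G}{2}\sqrt{\frac{s_j}{k_G}},
$$
where the first step uses $\ell_i\ge k_G$. Summing over $G$ and $j$ and applying Lemma 1 gives both inequalities.

Finally, sort the scales of each bloc into nonincreasing order. The first sum is unchanged. Each set $\{j:h_{G,j}\le h\}$ becomes a suffix of $[k_G]$ of the same size, so the second sum does not increase. ∎

**From scales to elections.** For the converse direction, we assemble elections from *populations*, whose total weight need not be one. The alternatives are no longer assumed to be sorted by welfare. The *base ranking* is $m\succ m-1\succ\dots\succ1$, which gives score $b_a$ to alternative $a$.

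A population contains a weight $\nu_0\ge0$ of *indifferent* agents, who are $m$-dichotomous and report the base ranking. Its other agents form *groups*. A group has a weight $\nu>0$, an integer $\ell$, and one or more *pools* for each position $j\le\ell$. A pool is a nonempty set $P\subseteq A$ with a mass $x_P\ge0$. The masses of the pools for each position sum to $\nu$. All pools in the population are pairwise disjoint.

An agent in the group is $\ell$-dichotomous. She fills each position $j\le\ell$ independently, by choosing one of its pools with probability $x_P/\nu$ and then a uniform member of that pool. She lists the remaining alternatives in base order. Formally, the group contains one suitably weighted agent for each outcome of this process.

For a pool $P$ serving position $j$ of a group with parameter $\ell$, put $\ell_P=\ell$ and $z_P=x_P\sqrt{s_j/\ell}$. The *cost* of the population is
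$$
\frac{\nu_0}{m}+\sum_P\Big(\frac{x_P}{\ell_P}\max_{a\in P}b_a+\frac{z_P^2}{|P|}\Big).
$$
Cost is additive over populations with disjoint pools, and it does not increase when all weights and masses are scaled down.

**Lemma 3.** *If a population has total weight one, then $W$ is at most its cost.*

*Proof.* Indifferent agents contribute exactly $\nu_0/m$ to $W$. Let $P$ be a pool for position $j$, and let $a\in P$. An agent who does not draw $a$ from $P$ ranks every $a'>a$ above $a$, and so gives it score at most $b_a$. Hence $p(a)\le b_a+x_Ps_j/|P|$. The welfare of $a$ from all groups together is $x_P/(\ell_P|P|)$, and alternatives outside the pools receive no welfare from groups. Multiplying and summing over $a$ and $P$ proves the claim. ∎

**Lemma 4.** *Let $h\ge8$ be a scale. Suppose that at most $h/8$ pools are required, with prescribed values $z_P$ of total $Z$. They can be chosen disjointly inside any set of $h/4$ alternatives so that $\sum_Pz_P^2/|P|\le8Z^2/h$.*

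*Proof.* If $Z=0$, use singletons. Otherwise take $|P|=\lfloor hz_P/(8Z)\rfloor+1$. These sizes sum to at most $h/4$, and $z_P^2/|P|\le8Zz_P/h$. ∎

### 3.2 Analyzing All Rules

We can now prove our main result.

**Theorem 1.** *For every $m\ge2$ and every scoring vector $\vec s$,*
$$
2^{-10}\gamma\le\textsf{min-sw}(f_{\vec s})\le2^{13}\gamma
\qquad\text{and}\qquad
\frac{2^{-13}}{\delta}\le\mathsf{dist}(f_{\vec s})\le\frac{2^{11}}{\delta}.
$$
*For rational $\vec s$, both quantities can be approximated within an absolute constant factor in polynomial time.*

*Proof.* We prove the four inequalities here. The algorithm is in Appendix A.1.

*Step 1: Every election has $W\ge\gamma/778$.* Sort the alternatives by welfare as in Lemma 1. Place agent $i$ in the bloc $G_k$ with parameter $k$, where $k$ is the largest power of two not exceeding $\lceil\ell_i/2\rceil$. Let $\lambda_k$ be the total weight of $G_k$. Since $\ell_i<4k$, we have $\lambda_k\le4\alpha_{G_k}$.

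Apply Lemma 2 to the nonempty blocs. Set $x_{k,j,h}=\lambda_k$ for $h=\max\{h_{G_k,j},k\}$, and set all other variables to zero. This is feasible in Definition 1. By Lemma 2,
$$
\sum_h\frac{Z_h^2}{h}\le16\cdot48\,W=768W,\qquad
\sum_hb_hU_h\le\sum_k\frac{\lambda_k}{k}\sum_{j\le k}\big(b_{h_{G_k,j}}+b_k\big)\le8W+\sum_k\lambda_kb_k.
$$
An agent $i\in G_k$ has utility $1/\ell_i$ for at least $\ell_i-k+1\ge\ell_i/2$ alternatives $a\ge k$. Thus $\sum_k\lambda_kb_k\le2\sum_ab_a\mathsf{sw}(a)\le2W$ by Lemma 1. Altogether, $\gamma\le778W$.

*Step 2: The distortion is at most $1658/\delta$.* In the same election, let $w=\mathsf{sw}(1)$ and $\rho=W/w$. Since $W\ge p(1)w$, we have $p(1)\le\rho$.

The numbers $q_i=\nu_i/(\ell_iw)$ form a distribution over the agents with $u_i(1)>0$. Each such agent gives alternative 1 a score of at least $s_{\ell_i}$. Therefore
$$
\mathbb E_{i\sim q}\,[\,w\ell_is_{\ell_i}]\le p(1)\le\rho.
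$$
Let $G$ be the set of these agents for whom $w\ell_is_{\ell_i}\le2\rho$. By Markov's inequality, $q(G)\ge1/2$. Make $G$ a bloc with parameter $k=\min_{i\in G}\ell_i$. Its effective weight $\alpha=kw\,q(G)$ lies in $[kw/2,\,kw]$.

We now bound the three terms in Definition 2. Step 1 gives $k\gamma/\alpha\le2\gamma/w\le1556\rho$. The choice of $k$ gives $\alpha s_k\le wks_k\le2\rho$. Lemma 2, applied to $G$ alone, gives $(\alpha/k)T_k(\alpha)\le50W$, so $T_k(\alpha)\le100\rho$. Hence $\delta\le1658\rho$.

*Step 3: There is a population of weight one and cost at most $8064\gamma$ whose pools all lie in the intervals $(h/2,3h/4]$ for scales $h\ge64$.* By Lemma 3, this implies $\textsf{min-sw}(f_{\vec s})\le8064\gamma$.

Take an optimal $(\lambda,x)$ in Definition 1, and let $\eta=\sum_{k\le h\le32}x_{k,1,h}$.

Suppose first that $\eta\ge1/2$. The scales up to 32 sum to at most 63, and $s_1\ge1/m$. Thus
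$$
\gamma\ge\frac1{63}\Big(\sum_{h\le32}Z_h\Big)^2\ge\frac{\eta^2s_1}{63\cdot32}\ge\frac1{8064m}.
$$
A population of indifferent agents has cost $1/m$ and no pools, so it suffices.

Now suppose that $\eta<1/2$. For each $k\in\mathcal H$, create a group with $\ell=\lceil k/32\rceil$. For each $j\le\ell$ and each scale $h\ge\max\{k,64\}$, give position $j$ a pool of mass $x_{k,j,h}/(1-\eta)$, to be placed in $(h/2,3h/4]$. Omit groups of weight zero.

These masses are consistent. For $k\le32$ the group has only one position, and for $k\ge64$ the masses at every position sum to $\lambda_k/(1-\eta)$. The total weight is one.

The number of pools at a scale $h\ge64$ is at most
$$
\sum_{k\in\mathcal H,\,k\le h}\lceil k/32\rceil=\frac h{16}+4\le\frac h8,
$$
so Lemma 4 places them in $(h/2,3h/4]$. Since $1/(1-\eta)\le2$ and $1/\ell\le32/k$, these pools satisfy $\sum_Px_P/\ell_P\le64U_h$ and $\sum_Pz_P\le2\sqrt{32}\,Z_h$. The cost is therefore at most
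$$
\sum_h\Big(64\,b_hU_h+1024\,\frac{Z_h^2}{h}\Big)\le1024\gamma.
$$

*Step 4: The distortion is at least $1/(8080\delta)$.* Let $(k,\alpha)$ attain $\delta$, and let $h_1,\dots,h_k$ attain $T_k(\alpha)$. Let $\ell$ be the smallest index with $\alpha s_\ell\le8\delta$. Then $\ell\le k$.

Let $n_h$ count the positions $j<\ell$ with $h_j=h$. Each of them has $\alpha s_j>8\delta$, so
$$
\delta\ge T_k(\alpha)\ge\frac{8\delta\,n_h^2}{h}.
$$
It follows that $n_h\le n_h^2\le h/8$. In particular, $n_h=0$ for $h<8$.

Create one $\ell$-dichotomous group of weight $\alpha$, with a single pool for each position. Position $\ell$ has the pool $\{1\}$. For each scale $h$, use Lemma 4 to place the pools of the positions $j<\ell$ with $h_j=h$ in $(3h/4,h]$. Since $b_1\le b_{h_\ell}$, the cost of this group is at most
$$
\frac\alpha\ell\Bigg(b_1+\alpha s_\ell+\sum_{j<\ell}b_{h_j}+8\alpha\sum_h\frac1h\Big(\sum_{j<\ell:\,h_j=h}\sqrt{s_j}\Big)^2\Bigg)
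\le\frac\alpha\ell\big(\alpha s_\ell+8T_k(\alpha)\big)\le16\delta\,\frac\alpha\ell.
$$

Add the population from Step 3, scaled to weight $1-\alpha$. Its pools are disjoint from those just chosen. Its cost is at most $8064\gamma\le8064\,\delta\alpha/\ell$, because $\ell\gamma/\alpha\le k\gamma/\alpha\le\delta$. By Lemma 3, the resulting election has $W\le8080\,\delta\alpha/\ell$, whereas $\mathsf{sw}(1)\ge\alpha/\ell$. ∎

### 3.3 Closed Forms

For many scoring vectors, the minimizations in Definitions 1 and 2 can be carried out by hand. Define
$$
R_k=\sum_{j\le k}\sqrt{s_j},\qquad\gamma_0=s_m+\min_{k\in[m]}\frac{R_k^2}{km},\qquad\phi(y)=\min_{h\in\mathcal H}\Big(b_h+\frac yh\Big).
$$

**Corollary 2.** *Fix $K\ge1$. The following hold with constants depending only on $K$.*

*(a) (Light tail.) If $b_h\le K\gamma_0$ for some scale $h\ge m/K$, then*
$$
\textsf{min-sw}(f_{\vec s})\asymp\gamma_0,\qquad
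\frac1{\mathsf{dist}(f_{\vec s})}\asymp\min_{k\in[m]}\Big\{k\gamma_0+\sqrt{k\gamma_0\,(s_k+R_k^2/m)}\Big\}.
$$

*(b) (Slow decay.) If $js_j\ge s_1/K$ for all $j\le\lceil m/2\rceil$, then*
$$
\textsf{min-sw}(f_{\vec s})\asymp\phi(s_1),\qquad\mathsf{dist}(f_{\vec s})\asymp\frac1{\sqrt{s_1\phi(s_1)}}.
$$

We prove this in Appendix A.2. In Appendix A.3, we derive Table 1 and recover the bounds of [7, Theorem 2].

## 4 Random Committee Member Rules

A *random $k$-committee member rule* deterministically chooses $k$ distinct alternatives and returns the uniform distribution over them. More generally, a *$k$-support rule* always returns a distribution supported on at most $k$ alternatives.

We begin with a lower bound. The instance is that of [7, Theorem 16], except that we leave the number of second choices free. This produces the additional term $m/\sqrt k$.

**Lemma 5.** *Every $k$-support rule has distortion $\Omega(m/\sqrt k+m^2/k^2)$.*

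*Proof.* For $k>m/4$, this follows from the fact that every voting rule has distortion $\Omega(\sqrt m)$ [3].

Let $k\le m/4$ and $1\le t\le m/2$. Split $A$ into $A_1$ and $A_2$ with $|A_2|=t$. For each pair in $A_1\times A_2$, create an agent with these first and second choices. Let $p$ be the output of the rule, let $S$ be its support, and let $a^*$ minimize $p$ over $A_2$.

Agents whose first choice is in $S$ are made $m$-dichotomous. They form a fraction at most $2k/m\le1/2$ of all agents. Each other agent is made 2-dichotomous if her second choice is $a^*$, and 1-dichotomous otherwise. Then $\mathsf{sw}(a^*)\ge1/(4t)$, while $\mathsf{sw}(a)\le2k/m^2$ for all $a\in S\setminus\{a^*\}$. Therefore
$$
\frac{\mathsf{sw}(p)}{\mathsf{sw}(a^*)}\le p(a^*)+\frac{8tk}{m^2}.
$$
For $t=k+1$, we have $p(a^*)=0$, and the right side is at most $16k^2/m^2$. For $t=\lfloor m/(2\sqrt k)\rfloor$, we have $p(a^*)\le1/t$, and the right side is at most $8\sqrt k/m$. ∎

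The key to the upper bound is a committee with high guaranteed welfare. The greedy committee of [7, Theorem 19] guarantees $\Omega(k^{3/2}/m^2)$. We gain a factor of $\sqrt k$.

**Lemma 6.** *Given the rankings and $k\in[m]$, one can deterministically find in polynomial time a set $X$ of $k$ alternatives such that $\mathsf{sw}(X)\ge k^2/(2m^2)$ for all consistent utilities.*

*Proof.* Define
$$
\mu_i(X)=\min_{j\in[m]}\frac{|X\cap\{\sigma_i(1),\dots,\sigma_i(j)\}|}{j}.
$$
By the dichotomous decomposition, $\sum_{a\in X}u_i(a)\ge\mu_i(X)$. It thus suffices to find $X$ with $\frac1n\sum_i\mu_i(X)\ge k^2/(2m^2)$.

*Existence.* Choose $X$ uniformly among the $k$-subsets of $A$. Fix an agent $i$ and $\theta\in[0,k/m]$. We use the argument of the cycle lemma [6]. Extend the sequence $y_j=\mathbf 1[\sigma_i(j)\in X]-\theta$ periodically, and put
$$
S_r=\sum_{j=1}^ry_j,\qquad M_r=\min_{r'\ge r}S_{r'}.
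$$
Each period sums to $k-\theta m\ge0$. Hence these minima exist, and $M_m-M_0=k-\theta m$.

If $M_{r+1}>M_r$, then $M_r=S_r$, and so $M_{r+1}-M_r\le S_{r+1}-S_r\le1$. Consequently, at least $k-\theta m$ indices $r\in\{0,\dots,m-1\}$ satisfy $M_r=S_r$. For each of them, the cyclic shift starting at $r+1$ has only nonnegative partial sums. All $m$ shifts have the same distribution, so $\Pr[\mu_i(X)\ge\theta]\ge k/m-\theta$. Integrating over $\theta$ gives $\mathbb E[\mu_i(X)]\ge k^2/(2m^2)$.

*Computation.* Decide membership in $X$ one alternative at a time, never decreasing the conditional expectation of $\sum_i\mu_i(X)$. This expectation is computable in polynomial time. Indeed, $\mu_i$ has $O(m^2)$ possible values. For each value $\theta$, the completions with $\mu_i(X)\ge\theta$ can be counted by a dynamic program along $\sigma_i$, whose state is the current position and the number of members selected so far. ∎

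Lemma 6 is optimal within a factor of two. Suppose each alternative is ranked first equally often. Make the agents whose first choice is in $X$ $m$-dichotomous, and all others 1-dichotomous. Then $\mathsf{sw}(X)=k^2/m^2$.

We also need the following version of a theorem of Jiang et al. [12]. Appendix B includes a proof, to make clear that the construction is deterministic.

**Lemma 7.** *Given the rankings and $t\in[m]$, one can deterministically find in polynomial time a set $X$ of $t$ alternatives such that, for each $a\in A$, at most $24n/t$ agents rank $a$ above every member of $X$.*

**Theorem 3.** *Let $k\in[m]$.*

*(a) The optimal distortion of a random $k$-committee member rule is $\Theta(k+m^2/k^2)$. Its minimum over $k$ is $\Theta(m^{2/3})$, attained at $k\asymp m^{2/3}$.*

*(b) The optimal distortion of a $k$-support rule is $\Theta(m/\sqrt k+m^2/k^2)$.*

*Both upper bounds are achieved by polynomial-time rules.*

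*Proof.* The lower bound in (b) is Lemma 5. The lower bound in (a) is due to [7, Theorem 3]. It also follows from Lemma 5 together with a unanimous election of 1-dichotomous agents, which forces distortion at least $k$.

For $k=1$, Lemma 6 gives distortion at most $2m^2$. Let $k\ge2$ and $1\le t\le\lfloor k/2\rfloor$. Take $X_1$ of size $t$ from Lemma 7 and $X_2$ of size $\lceil k/2\rceil$ from Lemma 6. Let $a^*$ be an optimal alternative. All but a $24/t$ fraction of the agents value some member of $X_1$ at least as much as $a^*$. Hence
$$
\mathsf{sw}(a^*)\le\mathsf{sw}(X_1)+\frac{24}{t}. \tag{2}
$$

For (a), take $t=\lfloor k/2\rfloor\ge k/3$, and extend $X_1\cup X_2$ to a committee $X$ of size $k$. Since $\mathsf{sw}(X)\ge k^2/(8m^2)$, inequality (2) bounds the distortion by
$$
\frac{k\,\mathsf{sw}(a^*)}{\mathsf{sw}(X)}\le k+\frac{72}{\mathsf{sw}(X)}\le k+\frac{576m^2}{k^2}.
$$

For (b), let $p$ be the even mixture of the uniform distributions on $X_1$ and $X_2$. Then $\mathsf{sw}(p)\ge\mathsf{sw}(X_1)/(2t)+k/(8m^2)$. By (2), the distortion is at most $2t+192m^2/(tk)$. Taking $t=\min\{\lfloor k/2\rfloor,\lceil m/\sqrt k\rceil\}$ completes the proof. ∎

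Thus unequal probabilities gain only a constant factor when $k=O(m^{2/3})$. Moreover, reaching the unrestricted optimum $\Theta(\sqrt m)$ requires a support of size $\Omega(m)$.

## 5 Limitations and Future Work

**Explainability.** The random step of our committee rule is a uniform draw, but its shortlist is harder to describe than a list of top scorers. It would be useful to reach distortion $O(m^{2/3})$ with a simpler shortlisting procedure.

**Efficiency.** Our constants are large and not optimized, so the exact method of [8] remains the appropriate tool for small $m$. We do not know whether the distortion of a given scoring vector admits a polynomial-time approximation scheme. Our results also concern only the worst case, and they need not predict how rules compare on typical elections.

## Appendix

Appendix A completes the results on scoring rules. Appendix B proves Lemma 7.

## A Randomized Positional Scoring Rules

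We first record two general lower bounds. The scales sum to less than $2m$, so Cauchy–Schwarz gives $\sum_hZ_h^2/h\ge(\sum_hZ_h)^2/(2m)$. Also, $\sum_hZ_h=\sum_k\lambda_kR_k/\sqrt k$ and $\sum_hU_h=1$. The same application of Cauchy–Schwarz works for $T_k$. We obtain
$$
\gamma\ge\frac{\gamma_0}{2},\qquad T_k(\alpha)\ge\frac{\alpha R_k^2}{2m}. \tag{3}
$$

Next, fix an optimal solution in Definition 1. Suppose $c\ge0$ and $V_h\ge0$ satisfy $V_h\le U_h$ and $\sqrt c\,V_h\le Z_h$ for all $h$, and let $V=\sum_hV_h>0$. Then
$$
\gamma\ge\frac V8\,\phi(cV). \tag{4}
$$
To see this, let $g$ be a median scale under the weights $V_h$. The scales $h\ge g$ contribute at least $b_gV/2$ to the linear term. The scales $h\le g$ sum to less than $2g$, so they contribute at least $c(V/2)^2/(2g)$ to the quadratic term.

### A.1 Computing the Parameters

Replace each square root in Definitions 1 and 2 by a rational number within a factor of two. This changes $\gamma$, $T_k(\alpha)$, and $\delta$ by a factor of at most four. Definition 1 is then a rational convex quadratic program, and such programs are solvable in polynomial time [13].

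In $T_k(\alpha)$, the positions assigned to each scale form an interval, and the objective is a sum over these intervals. It can therefore be computed by dynamic programming over positions and scales.

It remains to choose $\alpha$. Since $R_k^2\ge\sum_{j\le k}s_j\ge k/m$, inequality (3) gives $\gamma\ge1/(2m^2)$. Taking $k=1$, scale 1, and $\alpha=1$ gives $\gamma\le2$ and $\delta\le5$. An optimal $\alpha$ thus satisfies $\alpha\ge\gamma/\delta\ge1/(10m^2)$. Rounding $\alpha$ up to a power of $1/2$ at most doubles the objective. Hence it suffices to try $O(m\log m)$ pairs $(k,\alpha)$. ∎

### A.2 Proof of Corollary 2

By Theorem 1, it suffices to estimate $\gamma$ and $\delta$.

*Light tail.* Let $h$ be as in the hypothesis, and let $k_0$ minimize $R_k^2/k$. Let $k$ be the largest scale not exceeding $\min\{k_0,h\}$. Then $k\ge k_0/(2K)$. Setting $\lambda_k=1$ and assigning every position to scale $h$ gives
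$$
\gamma\le b_h+\frac{R_k^2}{kh}\le(K+2K^2)\gamma_0.
$$
With (3), this proves $\gamma\asymp\gamma_0$.

For any $k\in[m]$, assigning all positions to scale $h$ gives $T_k(\alpha)\le Kk\gamma_0+K\alpha R_k^2/m$. Using (3) again and $\alpha\le1$, we get
$$
\delta\asymp\min_{k,\alpha}\Big\{\frac{k\gamma_0}\alpha+\alpha\Big(s_k+\frac{R_k^2}m\Big)\Big\}.
$$
The claim follows because $\min_{0<\alpha\le1}(B/\alpha+C\alpha)\asymp B+\sqrt{BC}$ for $B,C>0$.

*Slow decay.* Setting $\lambda_1=1$ gives $\gamma\le\phi(s_1)\le2s_1$. For the lower bound, let
$$
V_h=\sum_k\sum_{j\le\lceil k/2\rceil}\frac{x_{k,j,h}}{k}.
$$
Then $V\ge1/2$. Each included position has $ks_j\ge s_1/K$, so (4) applies with $c=s_1/K$. Since $\phi$ is nondecreasing and $\phi(\theta y)\ge\theta\phi(y)$ for $\theta\in[0,1]$, we obtain $\gamma\ge\phi(s_1)/(32K)$.

For $k\le\lceil m/2\rceil$, the AM–GM inequality gives $k\gamma/\alpha+\alpha s_k\ge2\sqrt{\gamma s_1/K}$. For larger $k$, put $j=\lceil m/2\rceil$. Then $R_k^2\ge j^2s_j\ge ms_1/(2K)$, and (3) gives $k\gamma/\alpha+T_k(\alpha)\ge\sqrt{\gamma s_1/K}$.

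Conversely, take $k=1$, $h_1=1$, and $\alpha=\sqrt{\gamma/(2s_1)}\le1$. As $b_1\le\gamma$, we get $\delta\le2\gamma/\alpha+2\alpha s_1=O(\sqrt{\gamma s_1})$. ∎

### A.3 Distortion of Specific Scoring Rules

**Light tails.** Suppose Corollary 2(a) applies and $s_m=O(\min_kR_k^2/(km))$. Then $k\gamma_0=O(R_k^2/m)$ for all $k$, so the square root dominates the term $k\gamma_0$. Hence
$$
\mathsf{dist}(f_{\vec s})\asymp(\gamma_0M)^{-1/2},\qquad\text{where}\quad M=\min_kk\Big(s_k+\frac{R_k^2}m\Big).
$$
This is formula (1).

Both conditions hold for the vectors below, with $h$ the largest scale not exceeding $m/2$. For the truncated vectors, $b_h=s_m=0$. For the power laws $s_j\propto j^{-\beta}$ with $\beta>1$, we have $b_h\le2^\beta s_m$ and $R_k^2/(km)\ge ks_k/m\ge s_m$.

| Scores | Order of $R_k^2$ | Order of $\gamma_0$ | Order of $M$ | Choice of $k$ for $M$ |
|---|---|---|---|---|
| $t$-approval, $t<m/2$ | $\min\{k,t\}^2/t$ | $\min\{1/t,\,t/m\}/m$ | $\min\{1/t,\,t^2/m\}$ | $1$ or $t+1$ |
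| Truncated harmonic, $t<m/2$ | $\min\{k,t\}/H_t$ | $t/(m^2H_t)$ | $\min\{1,\,t^2/m\}/H_t$ | $1$ or $t+1$ |
| $1<\beta<2$ | $k^{2-\beta}$ | $m^{-\beta}$ | $m^{(1-\beta)/2}$ | $\asymp\sqrt m$ |
| $\beta=2$ | $\log^2(2k)$ | $(\log m)^2/m^2$ | $(\log m)/\sqrt m$ | $\asymp\sqrt m/\log m$ |
| $\beta>2$ | $1$ | $1/m^2$ | $m^{1/\beta-1}$ | $\asymp m^{1/\beta}$ |

The truncated harmonic vector was used by Gkatzelis et al. [10]. Its analysis in [7] has polylogarithmic slack, which the second row removes.

**Slow decay.** Corollary 2(b) applies with $K=1$ in each of the following cases.

- For Borda, $s_1=2/m$ and $b_h=2(h-1)/(m(m-1))$. Thus $\phi(s_1)\asymp m^{-3/2}$, and the distortion is $\Theta(m^{5/4})$.
- For $t$-approval with $t\ge m/2$, which includes veto, $\phi(s_1)\asymp1/(t(m-t+1))$. The distortion is $\Theta(t\sqrt{m-t+1})$.
- For harmonic scores truncated at $t\ge m/2$, including $t=m$, we have $s_1=1/H_t$ and $\phi(s_1)\asymp1/(mH_t)$. The distortion is $\Theta(\sqrt m\,H_t)$.
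- For power laws with $0\le\beta<1$, we have $s_1\asymp m^{\beta-1}$ and $\phi(s_1)\asymp1/m$. The distortion is $\Theta(m^{1-\beta/2})$.

**Mixing plurality and Borda.** Here we use Theorem 1 directly, and we may assume that $m$ is large. We have $s_1=1/2+1/m$ and $s_j=(m-j)/(m(m-1))$ for $j\ge2$. Hence $\phi(y)\asymp\sqrt y/m$ for $m^{-2}\le y\le1$. Let $\kappa=m^{1/3}$.

To bound $\gamma$ from above, set $\lambda_k=1$ for a scale $k\asymp\kappa$. Assign position 1 to a scale in $(m/4,m/2]$, and assign all other positions to a scale of order $m^{2/3}$. Each resulting term of the objective is $O(m^{-4/3})$.

For the lower bound, we apply (4) in two cases.

- If $\sum_{k\le\kappa}\lambda_k\ge1/2$, take $V_h=\sum_{k\le\kappa}x_{k,1,h}/\kappa$ and $c=\kappa s_1$. Then $V\ge1/(2\kappa)$, so $\gamma\ge\phi(1/4)/(16\kappa)$.
- Otherwise, take $V_h=\sum_{k>\kappa}\sum_{j\le\lceil k/2\rceil}x_{k,j,h}/k$ and $c=\kappa/(2m)$. This is valid because these positions have $s_j\ge1/(2m)$. Then $V\ge1/4$, so $\gamma\ge\phi(\kappa/(8m))/32$.

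Both bounds are $\Omega(m^{-4/3})$, so $\gamma\asymp m^{-4/3}$.

Finally, considering only position 1 gives $T_k(\alpha)\ge\phi(\alpha/2)$. Thus $\delta\ge\min_\alpha\{\gamma/\alpha+\phi(\alpha/2)\}$. The first term is $\Omega(m^{-10/9})$ when $\alpha\le m^{-2/9}$, and the second is $\Omega(m^{-10/9})$ otherwise. Conversely, take $k=2$ and $\alpha=m^{-2/9}$. Using one scale for both positions gives $T_2(\alpha)\le2\phi(\alpha)$, so $\delta=O(m^{-10/9})$. The distortion is therefore $\Theta(m^{10/9})$.

## B Random Committee Member Rules

*Proof of Lemma 7.* The proof combines the minimax argument of Cheng et al. [5] with the iterative scheme of Jiang et al. [12]. The claim is trivial for $t<6$, so assume $t\ge6$.

*One round.* A round has an integer parameter $q\ge1$ and a nonempty set $N'$ of active agents. For $y\in\Delta(A)$, let $y_i(a)$ be the mass of the alternatives that agent $i$ ranks weakly above $a$. Define
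$$
F(y,a)=\frac1{|N'|}\sum_{i\in N'}\max\{0,\,1-q\,y_i(a)\}.
$$
This function is convex in $y$. For every $y$, comparing a right Riemann sum with its integral gives
$$
\sum_ay(a)F(y,a)\le\int_0^1\max\{0,1-qx\}\,dx=\frac1{2q}.
$$
By the minimax theorem, some $y$ satisfies $F(y,a)\le1/(2q)$ for all $a$. Such a $y$ can be found by linear programming.

Let $P_i$ be the shortest prefix of $\sigma_i$ with $y$-mass at least $1/(2q)$. Make $3q$ greedy choices, each time adding an alternative that lies in the largest number of prefixes not yet hit. By averaging under $y$, each choice hits at least a $1/(2q)$ fraction of these prefixes. At most $e^{-3/2}|N'|<|N'|/4$ agents are left unhit, and only they remain active.

Suppose $P_i$ is hit and $i$ ranks $a$ above all the chosen alternatives. Then $y_i(a)<1/(2q)$, so her term in the sum defining $F(y,a)$ exceeds $1/2$. For each $a$, there are therefore at most $|N'|/q$ such agents.

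*All rounds.* Let $q_0$ be the largest power of two not exceeding $t/6$. Starting with all agents active, run rounds with $q=q_0,q_0/2,\dots,1$, and stop early if no agent is active. Fewer than $6q_0\le t$ alternatives are chosen. Extend them to a set $X$ of size $t$.

At most $n/(4q_0^2)$ agents remain active at the end. For each $a$, the number of agents who rank $a$ above all of $X$ is thus at most
$$
\sum_{r=0}^{\log_2q_0}\frac{n\,4^{-r}}{q_0\,2^{-r}}+\frac n{4q_0^2}\le\frac{2n}{q_0}\le\frac{24n}t.\qquad∎
$$
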